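# Fractional Weights Are Exponentially Powerful in Input-Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

**Significance.** A neural network can be made convex by forbidding negative weights between its neurons. Its weights are then stored as integers or floating-point numbers. We show that, for exact computation, the second restriction can be exponentially expensive once the first is imposed. Some convex functions with small integer slopes have compact networks when the weight $1/3$ is available, and only enormous ones over floating-point numbers of any length. We also determine which choices of algebraic weights cause such a gap.

**Abstract.** Neural networks extend max-plus (tropical) circuits by subtraction and by multiplication with real weights. Subtraction is known to be exponentially powerful. Hertrich and Sering left open how much the weights contribute. We answer this for networks that do not subtract neurons, namely monotone and input-convex neural networks (ICNNs). First, we give a 0/1 optimization problem on $n$ variables that has a linear-size tropical circuit with a single multiplication by $1/2$, while every integer-weight ICNN for it has size $2^{\Omega(n)}$. Second, for every integer $q\ge2$ we give a convex function with integer slopes that has a linear-size ICNN with one hidden maxout layer, but needs size $2^{\Omega(n)}$ over every ring of weights that omits $1/q$. Both bounds hold at any depth and bit length, and are tight up to the constant in the exponent. Finally, we prove that these are the only obstructions for weights in a number field of degree $d$. Moving to any other ring of weights either costs at most a factor $d$ or can cost $2^{\Omega(n)}$, and a simple arithmetic criterion decides which.

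---

Input-convex neural networks [1] are a standard way to learn convex functions, such as energies, transport potentials and value functions. They guarantee convexity by a sign constraint: weights between neurons are nonnegative. The cost of this constraint in network size has recently been studied through tropical circuits, which compute with maximum and addition and model pure dynamic programming [2–4].

Hertrich and Sering [2] identify two abilities that neural networks have and tropical circuits lack. One is subtraction, which is exponentially powerful [5, 6]. The other is multiplication by arbitrary real weights, and they leave its effect open. An ICNN has the second ability but cannot subtract one neuron from another, so it isolates the question. A fair comparison uses functions with integer slopes, since integer weights can represent no others.

Existing results give no sign that fractional weights reduce size substantially. Lower bounds from extension complexity do not depend on the weights [3]. Hertrich and Stargalla [4] showed that the exponential tropical lower bounds for bipartite matchings and directed spanning trees survive the addition of real weights. Restrictions on the weights are known to cost logarithmic *depth* [7, 8], but we know of no earlier superpolynomial cost in size.

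In the first part of the paper we show that one fractional weight can save an exponential number of neurons, even when all slopes are 0/1 vectors. The small network averages two easy relaxations of a hard problem.

In the second part we show that halving cannot replace other divisions. Every prime denominator is a separate resource, so floating-point weights are exponentially weaker than rational ones. The proof follows a residue modulo $q$ backward through the network and shows that a small network has nowhere to create it.

In the last part we give a procedure that removes irrational weights without changing the function computed. Together, the three parts classify the rings of algebraic weights of bounded degree by their expressive power.

## 1. Input-Convex Neural Networks

We use the maxout form of ICNNs, as in [3, 4]. Write $t^+=\max(t,0)$, and let $\mathbf e_i$ be the $i$th unit vector.

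**Definition 1.** *ICNN.* An ICNN on $\mathbb R^n$ is a sequence of *neurons*, the last of which is the output. Each neuron is the maximum of one or more *branches*
$$b(x)=u\cdot x+b_0+\sum_h\lambda_h\,h(x),\qquad \lambda_h\ge0,$$
where $h$ ranges over earlier neurons. The entries of $u$ are *input weights*, the $\lambda_h$ are *hidden weights*, and $b_0$ is a bias. If $\lambda_h>0$, we say that $h$ *feeds* $b$. The *size* is the total number of branches, and the *depth* is the largest number of neurons on a path. The network is *monotone* if its input weights are also nonnegative.

A ReLU neuron has two branches, one of them zero, so our lower bounds apply to ReLU ICNNs. They also apply to tropical circuits, since a circuit with $s$ gates is a monotone ICNN of size at most $2s$ with integer weights.

For a finite set $V\subset\mathbb R^n$, let $\sigma_V(x)=\max_{v\in V}v\cdot x$. We identify vectors with linear forms. A form $v$ satisfies $v\le\sigma_V$ everywhere exactly when $v\in\operatorname{conv}V$. The vertices of $\operatorname{conv}V$ are the *slopes* of $\sigma_V$.

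**Definition 2.** *Size over a ring.* A function is *integral* if it equals $\sigma_V$ for a finite set $V\subset\mathbb Z^n$. For a subring $R\subseteq\mathbb R$ containing $1$, let $\operatorname{size}_R(f)$ be the least size of an ICNN with weights in $R$ that equals $f$ on all of $\mathbb R^n$.

Biases may be arbitrary reals, but they are of no use. Replacing each neuron $g(x)$ by $\lim_{t\to\infty}g(tx)/t$ sets all biases to zero and preserves both the weights and a positively homogeneous output. We assume zero biases from now on. Every neuron of a network over $R$ then maps $\mathbb Z^n$ into $R$.

Binary floating-point numbers of all lengths form the ring $\mathbb Z[1/2]$, and finite decimals form $\mathbb Z[1/10]$. We use two elementary facts about subrings of $\mathbb R$.

- If $R\ne\mathbb Z$, then $R$ is dense, because it contains a number in $(0,1)$ and all its powers.
- The ring $R\cap\mathbb Q$ is generated by the reciprocals of the primes that are invertible in $R$. This follows from Bézout's identity.

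Both of our constructions are placed on an expander. Throughout, $G$ is a simple 3-regular bipartite graph on $m$ vertices such that every set $S$ of at most $m/2$ vertices has at least $|S|/12$ edges leaving it. Such graphs exist for infinitely many $m$. Indeed, there are infinitely many simple 3-regular bipartite graphs with second adjacency eigenvalue at most $2\sqrt2$ [9], and these have edge expansion at least $(3-2\sqrt2)/2>1/12$ [10].

## 2. Comparing Systems of Weights

Every integral function can be computed over every ring, using one branch per slope. The choice of weights therefore affects only the size. Our main theorem says when it does.

**Theorem 1.** *Let $R$ be a subring of a real number field of degree $d$, with $R\neq\mathbb Z$. Let $T$ be any subring of $\mathbb R$.*

1. *Suppose $T\ne\mathbb Z$ and every prime that is invertible in $R$ is invertible in $T$. Then $\operatorname{size}_T(f)\le d\cdot\operatorname{size}_R(f)$ for every integral function $f$.*
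2. *Otherwise, for infinitely many $n$ there is an integral function $f$ on $\mathbb R^n$ with $\operatorname{size}_R(f)=O(n)$ and $\operatorname{size}_T(f)=2^{\Theta(n)}$. The entries of its slopes are bounded independently of $n$, and the small network is monotone.*

The omitted case $R=\mathbb Z$ is trivial, since then $R\subseteq T$.

For example, each ring in the chain
$$\mathbb Z,\qquad \mathbb Z[\sqrt2],\qquad \mathbb Z[1/2],\qquad \mathbb Z[1/10],\qquad \mathbb Q$$
simulates the previous one within a factor of two and is exponentially more efficient on some functions. The rings $\mathbb Z[1/2]$ and $\mathbb Z[1/3]$ are each exponentially more efficient than the other on suitable functions. Passing from $\mathbb Q$ to $\mathbb Q(\sqrt2)$ saves at most a factor of two.

The next three sections supply the three ingredients of Theorem 1.

## 3. One Average Beats Integer Weights

Give each edge $e=jj'$ of $G$ three *slots*, named $(e,j)$, $(e,j')$ and $(e,\oplus)$. Give each slot four coordinates, so that $n=18m$. Among the 0/1 vectors that are constant on every slot, define two sets.

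- In $A$, for each vertex $j$, the three slots $(e,j)$ hold the same bit.
- In $B$, for each edge, the bits in its three slots have even sum.

A vector in $Y=A\cap B$ is specified by one free bit $s_j$ per vertex, and the edge $jj'$ then holds $s_j$, $s_{j'}$ and $s_j\oplus s_{j'}$. Let $O$ be the set of all vectors in $\{0,1\}^n$ with an odd number of ones. Our first function is
$$\varphi=\sigma_{Y\cup O}.$$

**Theorem 2.** *For every $\theta\in[1/4,3/4]$, the function $\varphi$ has a monotone ICNN of size $O(n)$ with weights in $\{0,1,\theta,1-\theta\}$. On the other hand,*
$$\operatorname{size}_{\mathbb Z}(\varphi)\ \ge\ \tfrac12\,(4/3)^{m/400}=2^{\Omega(n)}.$$

The small network comes from the identity
$$\varphi=\max\big(\sigma_O,\ \theta\sigma_A+(1-\theta)\sigma_B\big).\tag{1}$$
To prove it, note that the second term maximizes over the points $\theta a+(1-\theta)a'$ with $a\in A$ and $a'\in B$. The pairs with $a=a'$ give exactly $Y$. It remains to show that every other pair gives a point of $\operatorname{conv}O$.

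If $a\ne a'$, pick a slot where they differ. On that slot the point equals $(t,t,t,t)$ with $t\in[1/4,3/4]$. Draw a random vector as follows. Outside the slot, copy $a$ with probability $\theta$ and $a'$ otherwise, which produces an even number of ones. Inside the slot, place either one or three ones uniformly at random, mixing the two cases so that each coordinate has mean $t$. The vector always lies in $O$, and its mean is $\theta a+(1-\theta)a'$. This proves (1).

The sets $A$ and $B$ are products of sets of constant dimension, so $\sigma_A$ and $\sigma_B$ are sums of $O(n)$ maxima of constant size. The function $\sigma_O$ is computed by scanning the coordinates while keeping the best even and the best odd partial solution. All three have tropical circuits of size $O(n)$, which gives the upper bound.

Taking $\theta=1/2$ shows that $2\varphi$ has a tropical circuit of linear size. A single halving at the output is therefore exponentially powerful.

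The lower bound is proved in SI Appendix B. An integer network must produce the vectors of $Y$ by combining choices on disjoint sets of coordinates. After the parity of each part is fixed, all combinations must stay in $Y$, and expansion allows few such combinations.

## 4. Every Denominator Counts

Theorem 2 is insensitive to the value of $\theta$. We now construct functions that need a specific denominator.

Fix an integer $q\ge2$ and define
$$W(x,y)=(x+q\,y^+)^+,\qquad D(x,y)=(x-y^+)^+.$$
Give each edge $e$ two inputs $x_e,y_e$ and each vertex $j$ one input $z_j$, so that $n=4m$. Write $W_e=W(x_e,y_e)$ and $D_e=D(x_e,y_e)$. Set $c_j=1$ on the left side of $G$ and $c_j=q-1$ on the right side. Our second function is
$$f_q=\sum_eW_e+\sum_jc_j\Big(z_j+\sum_{e\ni j}D_e\Big)^+.\tag{2}$$

Formula (2) is an ordinary ReLU network of linear size with integer weights. It is not an ICNN, because $D$ is not convex. Adding enough of $W$ repairs this. Checking the cases $x\ge0$ and $x<0$ gives
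$$W=\max(0,\ x,\ x+qy),\qquad W':=W+qD=\max\big(0,\ (q+1)x,\ x+qy\big).$$
Since $c_j+c_{j'}=q$ on each edge $jj'$, we can give the share $c_j/q$ of $W_e$ to the endpoint $j$. This yields
$$f_q=\frac1q\sum_jc_j\max\Big(\sum_{e\ni j}W_e,\ \ qz_j+\sum_{e\ni j}W'_e\Big).\tag{3}$$

Each maximum in (3) ranges over at most $54$ linear forms with nonnegative integer coefficients. So $f_q$ is convex, and it has a monotone ICNN over $\mathbb Z[1/q]$ with one hidden layer and size at most $54m+1$. The identity $\max(g,\ell)=\ell+(g-\ell)^+$, for linear $\ell$, also turns this into a ReLU ICNN of constant depth and linear size.

By (2), the slopes of $f_q$ are integer vectors. By (3), their entries lie between $0$ and $q+1$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $q\ge2$, let $R$ be a subring of $\mathbb R$, and let $\gamma\in R\setminus qR$ be positive. Then every ICNN over $R$ that computes $\gamma f_q$ has size at least $2^{cn}$. In particular, $\operatorname{size}_R(f_q)\ge2^{cn}$ whenever $1/q\notin R$.*

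The proof is in SI Appendix C, and we do not optimize $c$. It tracks how sharply a neuron bends along each axis $z_j$. Since neurons cannot cancel one another, a frequently used neuron is linear on the pieces of $f_q$ near most edges. This forces its bends at the two ends of such an edge to sum to a multiple of $q$. At the output, no bend is a multiple of $q$. Expansion then lets us pass from a neuron where most bends are not multiples of $q$ to an earlier neuron of the same kind, which cannot go on forever.

Thus $f_3$, whose slopes lie in $\{0,\dots,4\}^n$, needs exponential size with floating-point or decimal weights. Formula (2) shows that the sign constraint is essential here. The absence of cycles is also essential. Vasic et al. [11] multiply by rationals using a loop that follows a repeating binary expansion, and the corresponding loop $t\leftarrow(3f_3+t)/4$ converges to $f_3$.

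### 4.1. Rescaling the output

Quantized networks often carry a scale factor at the output, and the factor $1/q$ makes $f_q$ easy. Combining many primes gives a gap that persists under any such factor, unless the depth or the bit length is large.

**Corollary 1.** *For infinitely many $n$ there is an integral function $f$ on $\mathbb R^n$ with the following properties.*

1. *It has a monotone ICNN with one hidden layer and size $O(n)$, whose weights are fractions of $O(\log n)$ bits.*
2. *If an ICNN of size $s$ and depth $L$, with integer weights of magnitude at most $2^k$, computes any positive real multiple of $f$, then $L\,(k+\log_2(s+1))=\Omega(\sqrt n)$.*

The proof is in SI Appendix D.

## 5. Removing Irrational Weights

One might expect each new algebraic number to give a new separation, as each new prime does. It does not. Define the *arithmetic rank* of an ICNN as the dimension over $\mathbb Q$ of the span of all products of hidden weights along paths that end at the output. The empty product $1$ is included.

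**Theorem 4.** *Suppose an integral function $f$ has an ICNN over $R$ of size $s$ and arithmetic rank $d$. Let $T\ne\mathbb Z$ be a subring of $\mathbb R$ that contains $R\cap\mathbb Q$. Then $f$ has an ICNN over $T$ of size at most $ds$ and no greater depth. Monotone networks stay monotone, and ReLU neurons stay ReLU neurons.*

The conversion has two steps, detailed in SI Appendix E. First, each neuron is replaced by at most $d$ positive multiples of itself, chosen so that all hidden weights become nonnegative integers. Second, the input weights are rounded by an additive map into $T$. Additivity preserves every tight inequality of the slope polytope, and fine enough rounding preserves the others.

The arithmetic rank is at most the degree of any number field containing the weights. It is also at most $(L+1)^r$ if the depth is $L$ and the weights are rational multiples of $r$ fixed real constants. So a fixed list of constants, even transcendental ones, saves at most a polynomial factor over $\mathbb Q$.

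*Proof of Theorem 1.* The hypothesis of part 1 implies $R\cap\mathbb Q\subseteq T$, so Theorem 4 applies.

For part 2, first suppose $T=\mathbb Z$. Since $R$ is dense, it contains some $\theta\in[1/4,3/4]$, and we use Theorem 2. Otherwise some prime $q$ has $1/q\in R\setminus T$, and we use (3) and Theorem 3. The bounds $2^{O(n)}$ hold because $\varphi$ has at most $2^n$ slopes and $f_q$ has at most $(q+2)^n$. ∎

## 6. Related Work

The closest work is that of Hertrich and Stargalla [4], who prove exponential lower bounds for tropical circuits with scalar multiplication gates and deduce a separation between ICNNs and unconstrained networks. Those bounds, like the ones from extension complexity [3], hold for all real weights. Ours must distinguish between weights, since our hard functions have linear-size real ICNNs. Circuits that build polytopes from sums and convex hulls were also studied by Hrubeš and Yehudayoff [12].

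Arithmetic restrictions have mainly been studied through depth. Haase, Hertrich and Loho [7] proved that integer ReLU networks need logarithmic depth to compute the maximum. Averkov, Hojny and Merkert [8] extended this to decimal and other $N$-ary fractions, whereas two hidden layers suffice with unrestricted weights [13]. The idea of using divisibility by a prime as an obstruction appears in [7, 8], where it is applied to volumes of lattice polytopes. Our invariant is different, and it bounds size at every depth.

The lower bound in Theorem 2 follows the classical decomposition method for monotone circuits [14], with expanders used in a way familiar from knowledge compilation [15]. Averaging tractable relaxations is standard in MAP inference [16], and easy approximations to hard tropical problems appear in [17]. What makes the average exact here is the addition of the parity polytope, whose facets were described by Jeroslow [18].

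The inheritance of linear pieces in Theorem 3 is a local version of a standard property of Minkowski summands [19]. The difference between integral and real decompositions of a lattice polytope is also classical; see [20]. Lemma 7 below is a known fact about ordered groups [21], and we include a proof. Dependence on the ground field is known for nonnegative matrix factorization as well [22].

## 7. Conclusion

Multiplication by constants is, on its own, an exponentially powerful addition to max-plus computation. For algebraic weights of bounded degree, this power has exactly two sources: the presence of a non-integer, and the set of invertible primes.

Our results concern exact computation. A dense ring of weights can approximate any ICNN on a bounded domain with no increase in size. We also do not address networks that may subtract neurons.

Two questions about ICNNs remain open. Theorem 4 is weak when the arithmetic rank is exponential, so we do not know whether $\mathbb Q$ simulates all of $\mathbb R$ with polynomial overhead. We also do not know whether Theorem 3 has an analogue with 0/1 slopes.

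## Supplementary Information Appendix

### A. Active nodes and expansion

This section collects the tools shared by the two lower bounds. A *node* is a neuron or a branch.

Fix an input $\xi$, and let every neuron *choose* its first branch that attains the maximum at $\xi$. The *active* nodes are defined recursively. The output is active, the chosen branch of an active neuron is active, and every neuron feeding an active branch is active.

The choices also assign a linear form to every node. For a branch, set $\ell_b=u+\sum_h\lambda_h\ell_h$. For a neuron $g$ with chosen branch $b$, set $\ell_g=\ell_b$. Let $\Delta_g=g-\ell_g$ for every node $g$.

**Lemma 1.** *Every node $g$ satisfies $\Delta_g\ge0$ and $\Delta_g(\xi)=0$. Moreover:*

1. *If $\Delta_{\rm out}(w)=0$ at a point $w$, then $\Delta_g(w)=0$ for every active node $g$.*
2. *If the hidden weights are integers, then $\Delta_{\rm out}\ge\Delta_g$ for every active node $g$.*

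*Proof.* A branch satisfies $\Delta_b=\sum_h\lambda_h\Delta_h$. A neuron $g$ with chosen branch $b$ satisfies $\Delta_g\ge\Delta_b$, with equality at $\xi$. Forward induction gives the first sentence. Backward induction from the output gives items 1 and 2, where item 2 uses that a positive integer weight is at least $1$. ∎

The *bend* of a node $g$ along coordinate $i$ is
$$\kappa_i(g)=g(\mathbf e_i)+g(-\mathbf e_i).$$
It is nonnegative by convexity, and it lies in the ring of weights. The input weights of a branch cancel in this sum, so
$$\kappa_i(b)=\sum_h\lambda_h\,\kappa_i(h).\tag{4}$$

Expansion is used only through the next lemma.

**Lemma 2.** *If at most $m/80$ edges are deleted from $G$, then one remaining component contains more than two thirds of the vertices and more than two thirds of the edges of $G$.*

*Proof.* A component $S$ with at most $m/2$ vertices has at least $|S|/12$ deleted edges leaving it. Each deleted edge is counted at most twice, so these components contain at most $24m/80=0.3m$ vertices in total. Hence one component has at least $0.7m$ vertices. It misses at most $\frac32(0.3m)+m/80<m/2$ of the $3m/2$ edges. ∎

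### B. Proof of Theorem 2

The upper bound was proved in Section 3. For the lower bound, we cover $Y$ by few highly structured sets and then show that each of them is small.

Call $U\subseteq Y$ *exchangeable* if there is a set $X$ of coordinates, with $n/3\le|X|\le2n/3$, that has the following property. For all $v,v'\in U$, the *hybrid* vector that equals $v'$ on $X$ and $v$ elsewhere belongs to $Y$.

**Lemma 3.** *If $\varphi$ has an integer ICNN of size $s$, then $Y$ is a union of at most $2s$ exchangeable sets.*

*Proof.* For $v\in Y$, run the network at $\xi=2v-\mathbf 1$. By Lemma 1, the form $\ell_{\rm out}$ lies in $\operatorname{conv}(Y\cup O)$ and maximizes the inner product with $\xi$ over that set. The vector $v$ is the unique maximizer over the whole cube, so $\ell_{\rm out}=v$.

We have $\varphi(\mathbf e_i)=1$ and $\varphi(-\mathbf e_i)=0$. Thus $\Delta_{\rm out}$ vanishes at $\mathbf e_i$ if $v_i=1$, and at $-\mathbf e_i$ if $v_i=0$. By Lemma 1, every active node $g$ satisfies
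$$\ell_g(\mathbf e_i)=-g(-\mathbf e_i)+\kappa_i(g)\,v_i.\tag{5}$$

All bends are nonnegative integers, and those of the output equal $1$. A neuron bends at least as much as any of its branches. Together with (4), this shows that active nodes have bends in $\{0,1\}$. Let $X_g=\{i:\kappa_i(g)=1\}$. If $b$ is an active branch of $g$, then $X_b\subseteq X_g$, and $X_b$ is the disjoint union of the sets $X_h$ over the neurons $h$ feeding $b$.

Call a branch $b$ of a neuron $g$ *terminal* if $|X_g|>2n/3$ and every $h$ feeding $b$ has $|X_h|\le2n/3$. Since $|X_{\rm out}|=n$, walking backward from the output shows that every $v\in Y$ activates a terminal branch.

Fix a terminal branch $b$, and suppose the set $U_b$ of vectors $v\in Y$ that activate it is nonempty. The sets $X_h$, together with the singletons of $X_g\setminus X_b$, partition $X_g$ into parts of size at most $2n/3$. Some union $X$ of these parts has size between $n/3$ and $2n/3$. To find it, take one part of size at least $n/3$ if there is one, and otherwise add parts until the size reaches $n/3$. Let $\mathcal H$ be the set of feeding neurons whose parts are used.

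Take $v,v'\in U_b$, and write $\ell$ and $\ell'$ for the forms in their two runs. Subtracting the two instances of (5) gives
$$(\ell'_h-\ell_h)(\mathbf e_i)=\kappa_i(h)\,(v'_i-v_i)$$
for every feeding neuron $h$, and likewise for $g$ and $b$. Since $\ell_g=\ell_b$ and $\ell'_g=\ell'_b$, the vectors $v$ and $v'$ agree on $X_g\setminus X_b$. Their hybrid is therefore
$$w=v+\sum_{h\in\mathcal H}(\ell'_h-\ell_h).$$
By Lemma 1, applied to both runs,
$$\varphi-v\ \ge\ \Delta_b\ \ge\ \sum_{h\in\mathcal H}(h-\ell_h)\ \ge\ \sum_{h\in\mathcal H}(\ell'_h-\ell_h).$$
So $w\in\operatorname{conv}(Y\cup O)$. As $w$ is a 0/1 vector, it lies in $Y\cup O$.

Finally, split $U_b$ in two according to the parity of the number of ones on $X$. Every vector of $Y$ has an even number of ones, so the same holds for every hybrid within one class. These hybrids are not in $O$, so they are in $Y$. Both classes are exchangeable. ∎

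**Lemma 4.** *Every exchangeable set $U$ has $|U|\le(3/4)^{m/400}\,|Y|$.*

*Proof.* Call an edge $jj'$ *full* if all four values of $(s_j,s_{j'})$ occur in $U$. For a full edge, consider all coordinates in the slots that hold $s_j$, $s_{j'}$ or $s_j\oplus s_{j'}$. We claim that they lie on the same side of $X$.

If $X$ separates two coordinates holding the same bit, choose $v,v'\in U$ that differ in this bit. Their hybrid has inconsistent copies, so it is not in $Y$. If each bit is on one side but $X$ separates one bit from the other two, choose $v,v'$ that differ in this one bit. Their hybrid has odd sum on the three slots of the edge, so again it is not in $Y$. This proves the claim.

It follows that all coordinates of a connected set of full edges lie on one side of $X$. Each side has at most $2n/3$ coordinates, so by Lemma 2 more than $m/80$ edges are not full. Each edge meets four others, so the non-full edges contain a matching of size at least $m/400$. Every edge of the matching excludes one of the four values of its own pair of free bits. The bound follows. ∎

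Lemmas 3 and 4 give $2s\,(3/4)^{m/400}\ge1$, which proves Theorem 2.

### C. Proof of Theorem 3

We first study the function near a single edge. For $e=jj'$ with $j$ on the left, the *window* of $e$ is the subspace of inputs that vanish outside the four coordinates $(x_e,y_e,z_j,z_{j'})$. On every window, $f_q$ is the same function
$$F(x,y,z,z')=W+(z+D)^++(q-1)(z'+D)^+.$$

The following four cones cover the $(x,y)$-plane, and $W$ and $D$ are linear on each.

| Cone | Inequalities | $W$ | $D$ |
|---|---|---|---|
| $\Omega_0$ | $x\le0,\ x+qy\le0$ | $0$ | $0$ |
| $\Omega_1$ | $x\ge0,\ y\le0$ | $x$ | $x$ |
| $\Omega_2$ | $0\le y\le x$ | $x+qy$ | $x-y$ |
| $\Omega_3$ | $y\ge x,\ x+qy\ge0$ | $x+qy$ | $0$ |

For signs $\varepsilon,\varepsilon'$, define
$$C_i^{\varepsilon\varepsilon'}=\big\{(x,y,z,z'):\ (x,y)\in\Omega_i,\ \ \varepsilon(z+D)\ge0,\ \ \varepsilon'(z'+D)\ge0\big\}.$$
These sixteen sets cover the window, and $F$ is linear on each. It is also linear on two unions:

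- On $C^-=C_2^{--}\cup C_3^{--}$, we have $F=x+qy$.
- On $C^+=C_1^{++}\cup C_2^{++}$, we have $F=(q+1)x+z+(q-1)z'$.

We call these eighteen sets *cells*. Each has nonempty interior. The next lemma is the only place where the value of $q$ matters.

**Lemma 5.** *Suppose $g:\mathbb R^4\to\mathbb R$ agrees with a linear form on each cell, and $g(\mathbb Z^4)\subseteq R$. Let $\kappa$ and $\kappa'$ be its bends along $z$ and $z'$. Then $\kappa+\kappa'\in qR$.*

*Proof.* Set $a=-g(0,0,-1,0)$ and $a'=-g(0,0,0,-1)$. Then $g(0,0,t,0)=at+\kappa t^+$ and $g(0,0,0,t)=a't+\kappa't^+$. In the decomposition
$$(x,y,z,z')=(x,y,-D,-D)+(0,0,z+D,0)+(0,0,0,z'+D),$$
all four points lie in a common cell $C_i^{\varepsilon\varepsilon'}$. Hence
$$g=H(x,y)+az+a'z'+\kappa(z+D)^++\kappa'(z'+D)^+,\tag{6}$$
where $H(x,y)=g(x,y,-D,-D)+(a+a')D$. The function $H$ is linear on each $\Omega_i$ and maps $\mathbb Z^2$ into $R$.

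By (6), linearity of $g$ on $C^-$ implies that $H$ is linear on $\Omega_2\cup\Omega_3$. Likewise, linearity of $g$ on $C^+$ implies that $H+(\kappa+\kappa')D$ is linear on $\Omega_1\cup\Omega_2$.

The linear form that equals $H$ on $\Omega_0$ has coefficients in $R$, because $\Omega_0$ contains $(-1,0)$ and $(0,-1)$. Subtracting it from $H$ preserves all the properties just listed, so assume $H=0$ on $\Omega_0$.

Let $t=H(1,0)\in R$. The cone $\Omega_1$ contains $(1,0)$ and the point $(0,-1)\in\Omega_0$, so $H=tx$ on $\Omega_1$. The set $\Omega_2\cup\Omega_3$ contains $(1,0)$ and the point $(-q,1)\in\Omega_0$, so $H=t(x+qy)$ there.

The coefficient of $y$ in $H+(\kappa+\kappa')D$ is therefore $0$ on $\Omega_1$ and $qt-(\kappa+\kappa')$ on $\Omega_2$. These must be equal, so $\kappa+\kappa'=qt$. ∎

Now fix an ICNN over $R$ that computes $\gamma f_q$. We use a random input to find neurons to which Lemma 5 applies on most windows.

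Choose a point $w_C$ in the interior of each cell $C$. Let $\Sigma$ consist of $0$ and all coordinates of these points, so $|\Sigma|\le73$. Draw $\xi$ uniformly from $\Sigma^n$. For an edge $e$ and a cell $C$, let $E(e,C)$ be the event that

- the four window coordinates of $e$ in $\xi$ equal $w_C$, and
- the eight coordinates $x_{e'},y_{e'}$ of the four edges $e'$ that meet $e$ are zero.

This event concerns twelve coordinates and has probability at least $p=73^{-12}$.

Say that a branch $b$ *covers* an edge $e$ if, for every cell $C$, some input in $E(e,C)$ makes $b$ active. Call $b$ *broad* if it covers all but at most $m/80$ edges.

**Lemma 6.** *Let $b$ be a branch of a neuron $g$.*

1. *If $b$ covers $e$, then $g=b$ on the window of $e$, and every neuron feeding $b$ is linear on each cell of that window.*
2. *If $b$ is not broad, then it is active with probability at most $(1-p)^{m/1040}$.*

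*Proof.* For item 1, fix a cell $C$ and an input $\xi\in E(e,C)$ that makes $b$ active. Vary the four window coordinates of $\xi$ and hold the others fixed. The edges that meet $e$ have zero coordinates, so by (2) the resulting function $f_q$ equals $F$ plus a constant.

The form $\ell_{\rm out}$ is at most $\gamma f_q$ everywhere, with equality at $\xi$. Since $w_C$ is interior to $C$, the restriction of $\ell_{\rm out}$ to the window must be the linear form that $\gamma F$ takes on $C$. So $\Delta_{\rm out}$ vanishes on $C$, viewed as a subset of the window.

By Lemma 1, every active node agrees with its own linear form on $C$. This applies to the neurons feeding $b$, and it gives $g=\ell_g=\ell_b=b$ on $C$. The cells cover the window, so item 1 follows.

For item 2, each uncovered edge $e$ has a cell $C_e$ such that $b$ is inactive throughout $E(e,C_e)$. The twelve coordinates of an edge overlap those of at most twelve other edges. Among the more than $m/80$ uncovered edges, we can therefore select at least $m/1040$ whose events are independent. If $b$ is active, none of these events occurs. ∎

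*Proof of Theorem 3.* Suppose the size is less than $(1-p)^{-m/1040}$. By Lemma 6 and a union bound, there is an input $\xi$ at which every active branch is broad. Fix this input.

Write $\kappa_j$ for the bend along $z_j$. Call a neuron $g$ *charged* if $\kappa_j(g)\notin qR$ for more than $m/2$ vertices $j$. The output is charged, because its bends are $\gamma c_j\equiv\pm\gamma\pmod{qR}$. We show that every active charged neuron is preceded by another one.

Let $g$ be active and charged, and let $b$ be its chosen branch. By Lemma 2, the edges covered by $b$ form a graph with a component $K$ on more than $2m/3$ vertices. Some $j\in K$ has $\kappa_j(g)\notin qR$. This vertex is an endpoint of a covered edge, so Lemma 6 and (4) give
$$\kappa_j(g)=\kappa_j(b)=\sum_h\lambda_h\,\kappa_j(h).$$
Since $qR$ is an ideal of $R$, some neuron $h$ feeding $b$ has $\kappa_j(h)\notin qR$. This neuron is active.

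By Lemma 6, the neuron $h$ satisfies the hypothesis of Lemma 5 on the window of every covered edge $ii'$. Hence $\kappa_i(h)\equiv-\kappa_{i'}(h)\pmod{qR}$ along all these edges. As $K$ is connected, $\kappa_i(h)\notin qR$ for every $i\in K$. So $h$ is charged.

This produces an infinite sequence of ever earlier neurons, which is impossible. The size is therefore at least $(1-p)^{-m/1040}$. Since $n=4m$, this equals $2^{cn}$ for an absolute constant $c>0$. ∎

### D. Proof of Corollary 1

Let $f$ be the sum of the functions $f_q$ over the first $m$ primes $q$, each on its own inputs, so that $n=4m^2$. These primes have $O(\log m)$ bits, so (3) gives item 1.

Suppose an integer network as in item 2 computes $\gamma f$, with $\gamma>0$. At the unit vector of a coordinate $z_j$ with $j$ on the left, $f$ equals $1$. So $\gamma$ is an integer.

If one of the $m$ primes $q$ does not divide $\gamma$, set all inputs outside its block to zero. The network then computes $\gamma f_q$, and Theorem 3 gives $\log_2s\ge4cm$.

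Otherwise all $m$ primes divide $\gamma$, so $\gamma\ge2^m$. By induction on depth, the value of the network at a unit vector has magnitude at most $((s+1)2^k)^L$. Hence $L(k+\log_2(s+1))\ge m$.

In both cases $L(k+\log_2(s+1))=\Omega(m)=\Omega(\sqrt n)$. ∎

### E. Proof of Theorem 4

We first need a way to express many positive numbers through a few, without subtraction.

**Lemma 7.** *Let $\Gamma$ be a finite set of positive reals. The additive group generated by $\Gamma$ has a basis of positive numbers in which every element of $\Gamma$ has nonnegative coordinates.*

*Proof.* The group is finitely generated and torsion-free, so it has a basis. Change signs to make the basis positive. A *move* on two basis elements replaces the larger by their difference, which gives another positive basis. For any group element, the move replaces one of the two corresponding coordinates by their sum and leaves all other coordinates unchanged. Nonnegative coordinate vectors thus stay nonnegative, so it suffices to treat the elements of $\Gamma$ one at a time.

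Suppose an element has integer coordinates $k_1,k_2,\dots$ of both signs. Fix $i$ such that $M=|k_i|$ is largest. Make a move on $i$ and an index $j$ whose coordinate has the opposite sign. The sum $k_i+k_j$ has magnitude less than $M$, and it is zero or has the sign of $k_i$.

If the sum replaces $k_j$, there is one fewer coordinate of sign opposite to $k_i$, and we repeat with the same $i$. If it replaces $k_i$, there is one fewer coordinate of magnitude $M$. No such move creates a coordinate of magnitude $M$ or more. So after finitely many moves, either the signs are no longer mixed or $M$ has decreased. The process therefore ends with unmixed signs. The element is positive, so its coordinates are then nonnegative. ∎

*Proof of Theorem 4.* Delete all neurons that have no path of positive weights to the output.

**Making the hidden weights integers.** Going backward through the network, we assign a finite set $\mathcal B_g\subset R$ of positive numbers to each neuron $g$. The output receives $\{1\}$. For any other neuron $h$, collect all products $\beta\lambda$, where $\lambda>0$ is the weight of $h$ in a branch of a later neuron $g$ and $\beta\in\mathcal B_g$. Let $\mathcal B_h$ be the basis that Lemma 7 gives for these products.

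By induction, $\mathcal B_h$ lies in the rational span of the path products. It is linearly independent over $\mathbb Q$, so $|\mathcal B_h|\le d$.

Build a new network with one neuron $(g,\beta)$ for each $\beta\in\mathcal B_g$. For each branch $u\cdot x+\sum_h\lambda_hh$ of $g$, write
$$\beta\lambda_h=\sum_{\beta'\in\mathcal B_h}k_{h,\beta'}\,\beta'$$
with nonnegative integers $k_{h,\beta'}$. Give $(g,\beta)$ the branch
$$\beta u\cdot x+\sum_h\sum_{\beta'\in\mathcal B_h}k_{h,\beta'}\,(h,\beta').$$
By induction, $(g,\beta)$ computes $\beta g$. The new network thus computes $f$, with size at most $ds$ and no greater depth. Its hidden weights are nonnegative integers and its input weights lie in $R$.

**Rounding the input weights.** Let $\Lambda\subseteq R$ be the additive group generated by $1$ and the new input weights. Each way of selecting one branch per neuron gives a linear form at the output, which is an integer combination of input weight vectors. Let $S\subset\Lambda^n$ be the finite set of these forms. Since the hidden weights are nonnegative, $f=\sigma_S$.

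As $f$ is integral, the polytope $P=\operatorname{conv}S$ has integer vertices. It is therefore defined by finitely many inequalities $a\cdot v\le a_0$ with integer coefficients. All the slacks $a_0-a\cdot v$, for $v\in S$, are nonnegative elements of $\Lambda$.

We have $\Lambda\cap\mathbb Q=\frac1N\mathbb Z$ for some positive integer $N$, and $1/N\in R\cap\mathbb Q\subseteq T$. The quotient of $\Lambda$ by this subgroup is finitely generated and torsion-free, so $1/N$ extends to a basis of $\Lambda$. Define an additive map $\pi:\Lambda\to T$ by fixing $1/N$ and sending each other basis element to a nearby element of $T$. Since $T$ is dense, we can choose these images so close that $\pi$ is positive on all the finitely many positive slacks and positive input weights.

Apply $\pi$ to every input weight. The resulting network has weights in $T$. Its hidden weights are unchanged integers and $\pi$ is additive, so it computes $\sigma_{\pi(S)}$. For every $v\in S$ and every defining inequality of $P$,
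$$a_0-a\cdot\pi(v)=\pi(a_0-a\cdot v)\ge0.$$
Hence $\pi(S)\subseteq P$. Conversely, each vertex of $P$ belongs to $S$ and is fixed by $\pi$, because it is an integer vector. Thus $\operatorname{conv}\pi(S)=P$, and the rounded network computes exactly $f$.

Both steps keep zero branches zero and nonnegative input weights nonnegative. This proves the last sentence of the theorem. ∎
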